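# The Price of Sharing Filters in Provable Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We relate filter pruning to two easier tasks: pruning for one neuron at a time, and pruning for one input at a time. Sampling-based filter pruning keeps a number of filters proportional to a sum of sensitivities $S$, whose definition maximizes over both neurons and inputs. Suppose this sum is at most $d$ for any single neuron attached to the layer's activations, and at most $r$ for any single activation vector fed to its weights, with $d\le r$. We prove that $S\le(9r)^{30d}$, regardless of widths, batch size, ranks and dynamic range. Equivalently, bounded total sensitivity is preserved under products of function families.

The exponential dependence is necessary: some layers need $(1+r/d)^{\Omega(d)}$ filters even if everything after them is retrained. For $r\ge d^{1+\Omega(1)}$ the worst case is therefore $r^{\Theta(d)}$, the growth rate of Ramsey numbers. In contrast, the product $rd$ suffices when the error is averaged over neurons, and suffices up to logarithms when weights and activations are aligned at random.

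## 1 Introduction

A trained layer can be pruned in several ways. Weight pruning lets each neuron of the next layer choose the features it reads. Dynamic pruning lets each input choose the features to be computed. Filter pruning makes one choice for all neurons and all inputs. It is the most restrictive of the three, but it produces an ordinary, smaller network.

Sensitivity sampling puts these tasks on a common footing. Baykal et al. (2019) score a weight by its largest relative contribution over a batch of inputs. Liebenwein et al. (2020) obtain a score for filters by taking a second maximum, over the neurons of the next layer. Their bound on the number of retained filters is proportional to the sum $S$ of these scores.

However, their analysis does not say what the second maximum costs. The immediate bounds on $S$ grow with the number of neurons, the number of inputs, or the ranks of the weight and activation matrices. This leaves a basic question open. *If the activations can be pruned for any one neuron, and the weights can be pruned for any one input, can the layer be pruned for all of them at once?*

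In this paper, we show that it can, and we nearly determine the price. One might expect the two costs to multiply. In the worst case they instead combine like the arguments of a Ramsey number. For binary matrices this follows from a short coloring argument. Our main technical contribution is the bound for arbitrary real entries, which we prove by an elimination procedure. We then identify two settings in which the product rule does hold.[^1]

[^1]: Related work is discussed in Appendix A.

## 2 Sensitivity of Shared Filters

We first recall the sampling scheme and define the two one-sided costs. We then give an example that separates them from $S$, and state our main theorems.

### 2.1 Preliminaries

Consider a layer with $n$ filters and activations $a(x)\in\mathbb R^n_{\ge0}$. It feeds $\eta$ neurons through weights $W=(w_{ij})\ge0$, with pre-activations $z(x)=Wa(x)$. Signed weights and convolutions are treated in Appendix E. Let $X$ be a finite set of inputs, and let $A$ be the matrix with rows $a(x)$, $x\in X$. Following Liebenwein et al. (2020), define

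$$
g_{ij}(x)=\frac{w_{ij}a_j(x)}{z_i(x)},\qquad \sigma_j=\max_{x\in X}\max_{i\in[\eta]}g_{ij}(x),\qquad S=\sum_j\sigma_j,
$$

with $0/0=0$. We assume $S>0$.

**Pruning Objective** Given $\varepsilon,\delta\in(0,1)$, we want to keep few filters while ensuring that $\hat z(x)\in(1\pm\varepsilon)z(x)$ entry-wise with probability at least $1-\delta$.

### 2.2 Sampling-based Pruning

> **Algorithm 1** (Liebenwein et al., 2020). Input: $W$, a distribution $p$ on the filters, a budget $m$.
> 1. Draw $m$ filters independently from $p$. Let $m_j$ count the draws of filter $j$.
> 2. Multiply column $j$ of $W$ by $m_j/(mp_j)$, and discard the filters with $m_j=0$.

Take $p_j=\sigma_j/S$. If $z_i(x)>0$, then $\hat z_i(x)/z_i(x)$ is an average of $m$ independent variables in $[0,S]$ with mean one. By the Chernoff and union bounds, the objective holds for each $x\in X$ when

$$
m=\lceil 3S\varepsilon^{-2}\ln(2\eta/\delta)\rceil. \tag{1}
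$$

Liebenwein et al. take $X$ to be a small batch and pass to fresh inputs under a distributional assumption. Our subject is the size of $S$.

### 2.3 The Two One-Sided Costs

The *total sensitivity* (Langberg & Schulman, 2010) of a nonnegative matrix $M$ is

$$
T(M)=\sup_{\mu\ge0}\ \sum_j\max_i\frac{M_{ij}\mu_j}{\sum_lM_{il}\mu_l}.
$$

Thus $T(A)$ is the largest value of $S$ for a single neuron with arbitrary weights $\mu$. Likewise, $T(W)$ is the largest value of $S$ for a single input with arbitrary activations $\mu$. The supremum over $\mu$ is needed for our question: if $W=A=I$, each actual neuron and each actual input has sensitivity sum $1$, while $S=n$.

These costs also have a version that refers to no algorithm. Call $M$ *$m$-prunable* if every $\mu\ge0$ admits a $\hat\mu\ge0$, supported on at most $m$ of the nonzero coordinates of $\mu$, with $M\hat\mu\in(1\pm\frac12)M\mu$.

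The standard bounds are

$$
S\le\min\{\eta\,T(A),\ |X|\,T(W),\ \operatorname{rank}(W)\operatorname{rank}(A)\}.
$$

The last one uses the fact that the $\ell_1$ sensitivities of a subspace sum to at most its dimension. None of the three is controlled by $T(W)$ and $T(A)$. For instance, the all-ones matrix minus the identity has full rank and total sensitivity $2$ (Lemma 12).

### 2.4 An Exponential Gap

Let $n\ge4$, $\rho=n^{-2}$, $\eta=n$ and $X=[n+1]$. Set

$$
w_{ij}=\begin{cases}1&j\le i\\ \rho&j>i\end{cases},\qquad
a_j(x)=\begin{cases}1&j\ge x\\ \rho&j<x\end{cases}.
$$

Take $\mu\ge0$ with sum one and partial sums $F_j$. Row $i$ of $W$ has weighted sum at least $\max(F_i,\rho)$, so column $j$ has sensitivity at most $\mu_j/\max(F_j,\rho)$. Hence

$$
T(W)\le\int_0^1\frac{dy}{\max(y,\rho)}=1+2\ln n.
$$

The same bound holds for $A$ after reversing the columns.

On the other hand, $z_j(j)=1+(n-1)\rho$, which gives $S>n-1$. Moreover, inputs $j$ and $j+1$ differ only in filter $j$, and $z_j(j+1)=1/n$. Both one-sided costs are logarithmic, yet no filter can be removed if the error is to stay within $1/2$ on all inputs.

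### 2.5 A Width-Independent Bound

Binary matrices suggest how large the gap can be. For them, $T$ is the largest order of a triangular submatrix with ones on the diagonal (Lemma 12). The matrix with rows $(w_{ij}a_j(x))_j$ therefore has such a submatrix of order at least $S$. Color each zero above its diagonal by a factor that vanishes there. A monochromatic clique gives a triangular submatrix of $W$ or of $A$. With $r=T(W)$ and $d=T(A)$, the bound of Erdős & Szekeres (1935) on the Ramsey number gives

$$
S<R(r+1,d+1)\le\binom{r+d}{d}. \tag{2}
$$

This argument fails for real entries. Rows and columns can be rescaled, so a small product does not identify a small factor. Small entries above the diagonal can also be offset by large entries below it. Our core theorem shows that a bound of Ramsey type holds nonetheless. Since $W$ and $A$ enter $S$ symmetrically, we state it for $d\le r$.

**Theorem 1.** *Let $1\le d\le r$. If $T(W)\le r$ and $T(A)\le d$, then $S\le(9r)^{30d}$.*

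Passing to finite subsets extends the theorem to infinite sets of rows, so $X$ may be the whole input space. Column weights can be absorbed into $W$. Consequently, if two families $\mathcal F,\mathcal G$ of nonnegative functions have total sensitivity at most $r$ and $d$ over finite weighted point sets, then $\{fg:f\in\mathcal F,\ g\in\mathcal G\}$ has total sensitivity at most $(9r)^{30d}$.

The same proof answers the question of Section 1 directly.

**Theorem 2.** *Let $1\le d\le r$ be integers. If $W$ is $r$-prunable and $A$ is $d$-prunable, then Algorithm 1 meets the pruning objective for each $x\in X$ with at most $\lceil3(21r)^{70d}\varepsilon^{-2}\ln(2\eta/\delta)\rceil$ filters.*

No other way of selecting filters avoids the exponential.

**Theorem 3.** *Let $4\le d\le r$ be integers with $n=\lfloor\frac12(1+r/d)^{d/32}\rfloor\ge1$. There is a ReLU layer with $n$ filters, binary $W$ and $A$, and*

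$$
T(W)\le r,\qquad T(A)\le d,\qquad S=n,
$$

*with the following property. Let $\varepsilon<1$, let $x$ be uniform on $X$, and let $J\subseteq[n]$. If any function of $(a_j(x))_{j\in J}$ lies in $(1\pm\varepsilon)z(x)$ with probability at least $1-\delta$, then $|J|\ge(1-2\delta)n$.*

The proofs are in Appendices B and C.

## 3 Recovering the Product Bound

The value $rd$ arises naturally. Index the filters by pairs $(i,x)\in[r]\times[d]$, and let filter $(i,x)$ fire only on input $x$ and feed only neuron $i$. Then $T(W)=r$, $T(A)=d$ and $S=rd$.

The exponential examples have two additional features: each input is difficult for only a few neurons, and the weights are aligned with the activations. Removing either feature restores the product.

For the first, replace the maximum over neurons by an average:

$$
\bar\sigma_j=\frac1\eta\sum_i\max_{x\in X}g_{ij}(x),\qquad \bar S=\sum_j\bar\sigma_j,\qquad S_x=\sum_j\max_ig_{ij}(x).
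$$

We have $\bar S\le T(A)$ and $S_x\le T(W)$. Both quantities are as easy to compute as $S$.

**Theorem 4.** *Run Algorithm 1 with $p_j=\bar\sigma_j/\bar S$. For every $x\in X$,*

$$
\mathbb E\,\frac1\eta\sum_{i:\,z_i(x)>0}\Big(\frac{\hat z_i(x)}{z_i(x)}-1\Big)^2\le\frac{\bar S\,S_x}{m}\le\frac{T(W)\,T(A)}{m}.
$$

For the layer of Section 2.4, $O(\varepsilon^{-2}\log^2n)$ filters thus give root-mean-square relative error $\varepsilon$.

For the second, we keep the entry-wise objective and randomize the alignment.

**Theorem 5.** *Let $n\ge2$, and permute the columns of $W$ uniformly at random. Then*

$$
\mathbb E\,S=O\big(T(W)\,T(A)\,\log n\,\log(n\eta|X|)\big).
$$

By conditioning on the multiset of columns, this applies whenever the columns of $W$ are exchangeable and independent of $A$, as under i.i.d. initialization. Both proofs are in Appendix D.

## 4 Conclusion

We showed that prunability for single neurons and for single inputs implies filter prunability, with a sensitivity sum independent of the size of the layer. The worst-case sum is $r^{\Theta(d)}$ for $r\ge d^{1+\Omega(1)}$. For binary matrices, (2) and Theorem 3 agree up to constants in the exponent for all large $r\ge d$.

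Our bounds leave a gap for real matrices with $r=d$, where the answer lies between $2^{\Omega(r)}$ and $2^{O(r\log r)}$. Theorem 3 allows arbitrary computation after the retained filters, but no change to those filters. We have not optimized constants or measured these quantities on trained networks.

## A Related Work

**Provable pruning** The scores and the sampler studied here are due to Baykal et al. (2019) and Liebenwein et al. (2020). Mussay et al. (2020) obtain data-independent additive guarantees, and Tukan et al. (2022) bound sensitivities in terms of rank using convex geometry. El Halabi et al. (2022) analyze greedy selection for least-squares error. To our knowledge, no earlier bound on the joint sensitivity of real matrices depends only on the two one-sided costs.

**Closure properties** Bounded total sensitivity is easily seen to be preserved under unions and sums of families. Theorem 1 adds products. The closest earlier result we know concerns Boolean classes: Alon et al. (2020) bound the threshold dimension of combined classes by Ramsey's theorem, and show by a random construction that exponential growth can occur. Inequality (2) and the construction for Theorem 3 follow that pattern. The triangular parameter of Lemma 12 is the chain length, which Brakensiek & Guruswami (2025) showed to govern weighted sparsification of binary codes. We include that lemma for completeness.

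**Techniques** The near-identity matrices below are quantitative versions of tropically nonsingular matrices (Develin et al., 2005), and our pivot step is modeled on Gaussian elimination. The proof of Theorem 5 uses the sampling technique of Clarkson & Shor (1989).

## B Analytical Details

**Definition 1.** A *scaled submatrix* of $M$ is a square matrix with entries $u_lM_{i_lj_m}v_m$, where all $u_l,v_m>0$ and indices may repeat. A *near-identity* of order $k\ge2$ is a nonnegative $k\times k$ matrix with unit diagonal and all other entries at most $1/k$. We call $M$ *$k$-free* if none of its scaled submatrices is a near-identity of order $k$.

Scaled submatrices of a $k$-free matrix are $k$-free. A near-identity has no proportional rows or columns, so it always uses distinct rows and distinct columns of $M$.

Theorems 1 and 2 both follow from the next statement, which the rest of this section proves.

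**Proposition 6.** *Let $2\le h\le k$. If $W$ is $k$-free and $A$ is $h$-free, then $S<(3k)^{10h}$.*

### B.1 Reduction to Square Matrices

**Lemma 7.** *If $T(M)\le r$ with $r\ge1$, then $M$ is $\lceil2r\rceil$-free. If $M$ is $m$-prunable with $m\ge1$, then $M$ is $7m$-free.*

*Proof.* Suppose $M$ contains a near-identity of order $k$. Let $\mu$ equal its column scalings on the chosen columns, and zero elsewhere. Its row sums lie in $[1,2)$, so every chosen column has sensitivity above $1/2$. Thus $T(M)>k/2$, which proves the first claim.

Now let $k=7m$, and let $\hat\mu$ be as in the definition of prunability. For each chosen column $j$, the row containing its diagonal entry forces $\hat\mu_j\le3\mu_j$. Some chosen column is dropped. The corresponding scaled row then has value at most $3m/k<1/2$, although its original value was at least $1$. This is a contradiction. ∎

**Lemma 8.** *For every $N$, there are scaled submatrices $W'$ of $W$ and $A'$ of $A$, both of order $N$, such that $W'_{ss}A'_{ss}=1$ and $W'_{st}A'_{st}\le N^2/S$ for $s\ne t$.*

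*Proof.* For each $j$ with $\sigma_j>0$, fix a neuron and an input attaining $\sigma_j$. Draw $j_1,\dots,j_N$ independently with probabilities $\sigma_j/S$, and let $(i_s,x_s)$ be the pair fixed for $j_s$. Put

$$
W'_{st}=\frac{w_{i_sj_t}}{z_{i_s}(x_s)},\qquad A'_{st}=\frac{a_{j_t}(x_s)}{\sigma_{j_t}}.
$$

The diagonal products equal one. For $s\ne t$,

$$
\mathbb E[W'_{st}A'_{st}\mid j_s]=\frac1S\sum_jg_{i_sj}(x_s)=\frac1S.
$$

So for some outcome the off-diagonal products sum to at most $N^2/S$. ∎

**Lemma 9.** *A $k$-free $N\times N$ matrix $M$ with unit diagonal has a column with at least $N/(2k)$ entries greater than $1/k$.*

*Proof.* Join $s\ne t$ if $\max(M_{st},M_{ts})>1/k$. This graph has no independent set of size $k$. By Turán's theorem, its number of edges $e$ satisfies $2e+N\ge N^2/k$. Hence at least $e+N\ge N^2/(2k)$ entries exceed $1/k$. ∎

### B.2 Floors and Pivots

In this subsection, $W$ and $A$ are square matrices with positive diagonals on a common index set, and $W$ is $k$-free. We build a near-identity in $A$ one pivot at a time. Earlier pivots impose lower bounds on the scalings of later rows and columns, which we record as follows.

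**Definition 2.** A *floor of level $\gamma$* on a set $U$ is a pair of positive vectors $(\alpha,\beta)$ such that $W_{st}\alpha_s\beta_t\le\gamma$ for all $s,t\in U$.

Each pivot creates a second floor, so we need to merge two floors into one.

**Lemma 10 (Merging).** *Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be floors of level $\gamma$ on $U$, with $|U|\ge12k$. There are $\lambda>0$ and $V\subseteq U$ with $|V|\ge|U|/(24k)$ such that*

$$
\big(\max(\alpha,\alpha'/\lambda),\ \max(\beta,\lambda\beta')\big)
$$

*is a floor of level $k\gamma$ on $V$.*

*Proof.* Put $M_{st}=W_{st}\alpha_s\beta_t/\gamma$, $\xi_s=\ln(\alpha'_s/\alpha_s)$ and $\zeta_t=\ln(\beta_t/\beta'_t)$. The hypotheses say that $M_{st}\le\min(1,e^{\zeta_t-\xi_s})$. Therefore

$$
M_{st}e^{\xi_s}\le e^{\min(\xi_s,\zeta_t)},\qquad M_{st}e^{-\zeta_t}\le e^{-\max(\xi_s,\zeta_t)}. \tag{3}
$$

Let $P(V)$ and $Q(V)$ be the maxima of the two left-hand sides over $s,t\in V$. Both are positive. On $V$, the proposed floor has level at most $\gamma\max(1,P/\lambda,\lambda Q)$. Taking $\lambda=\sqrt{P/Q}$, it suffices to find $V$ with $P(V)Q(V)\le k$ and $|V|\ge q:=\lfloor|U|/(12k)\rfloor$.

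Associate with $s$ the closed interval whose endpoints are $\xi_s$ and $\zeta_s$. Suppose some point $\tau$ lies in $2q$ intervals. Then $q$ indices satisfy $\xi_s\le\tau\le\zeta_s$, or $q$ indices satisfy $\zeta_s\le\tau\le\xi_s$. On either set, (3) gives $P\le e^\tau$ and $Q\le e^{-\tau}$, and we are done.

Otherwise, sort the intervals by left endpoint and split them into $4k$ consecutive groups of at least $3q$ each. Let $\tau_l$ be the smallest left endpoint in group $l$, and let $\tau_{4k+1}$ exceed all endpoints. Remove from group $l$ the intervals containing $\tau_{l+1}$. This leaves a set $V_l$ of at least $q$ indices, whose intervals lie in $J_l=[\tau_l,\tau_{l+1}]$.

Write $P_l=P(V_l)$ and $Q_l=Q(V_l)$, and suppose that $P_lQ_l>k$ for all $l$. By (3), $Q_l\le e^{-\tau_l}$ and $P_l\le e^{\tau_{l+1}}$, so

$$
P_l>ke^{\tau_l},\qquad Q_l>ke^{-\tau_{l+1}}. \tag{4}
$$

Consider the $2k$ pairs $(J_1,J_2),(J_3,J_4),\dots$. One of two cases occurs.

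*In $k$ pairs, the left interval is no longer than the right.* Select these left intervals. Selected indices $l<m$ satisfy $\tau_m\ge\tau_{l+2}\ge2\tau_{l+1}-\tau_l$. Let $(s_l,t_l)$ attain $P_l$. The matrix

$$
M_{s_lt_m}e^{\xi_{s_l}}/\sqrt{P_lP_m}
$$

has unit diagonal. By (3) and (4), for $l<m$ its entries at $(l,m)$ and $(m,l)$ are at most $k^{-1}e^{\tau_{l+1}-(\tau_l+\tau_m)/2}\le1/k$.

*In $k$ pairs, the right interval is no longer than the left.* Select these right intervals. Selected indices $l<m$ satisfy $\tau_{l+1}\le\tau_{m-1}\le2\tau_m-\tau_{m+1}$. Let $(s_l,t_l)$ attain $Q_l$. The matrix

$$
M_{s_lt_m}e^{-\zeta_{t_m}}/\sqrt{Q_lQ_m}
$$

has unit diagonal. For $l<m$, its entries at $(l,m)$ and $(m,l)$ are at most $k^{-1}e^{(\tau_{l+1}+\tau_{m+1})/2-\tau_m}\le1/k$.

Both cases contradict the $k$-freeness of $W$. ∎

**Lemma 11 (Pivoting).** *Suppose that $W_{ss}A_{ss}=1$ for all $s$, and $W_{st}A_{st}\le\gamma\le1/k$ for $s\ne t$. Let $(\alpha,\beta)$ be a floor of level $\gamma$ on $U$, with $|U|\ge96k^3$. Then there are*

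- *indices $b,c\in U$,*
- *numbers $u\ge\alpha_b$ and $v\ge\beta_c$ with $uv=A_{bc}$, and*
- *a set $V\subseteq U$ with $|V|\ge|U|/(192k^3)$,*

*such that*

$$
\alpha^+_s=\max(\alpha_s,A_{sc}/v),\qquad \beta^+_t=\max(\beta_t,A_{bt}/u)
$$

*form a floor of level $k^2\gamma$ on $V$.*

*Proof.* Multiply $W_{st}$ and divide $A_{st}$ by $\alpha_s\beta_t$. This reduces the claim to the case $\alpha=\beta=\mathbf 1$, in which $W_{st}\le\gamma$ on $U\times U$. Put $\bar A_{st}=\max(A_{st},1)$. Then

$$
W_{st}\bar A_{st}\le\gamma\qquad\text{for distinct }s,t\in U. \tag{5}
$$

*Choosing the row.* Apply Lemma 9 to $(W_{st}/W_{tt})_{s,t\in U}$. We obtain $b\in U$ and a set $U'$ of at least $|U|/(2k)$ indices $s$ with $W_{sb}>W_{bb}/k$. For $s\in U'$, let

$$
m_s=\max_{t\in U}W_{st}\bar A_{bt}\ \ge\ W_{sb}A_{bb}\ >\ 1/k,
$$

and let $c(s)$ attain the maximum. Since $W_{s,c(s)}\le1/k$, we have $\bar A_{b,c(s)}>1$. Hence $A_{b,c(s)}=\bar A_{b,c(s)}>1$.

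*Choosing the column.* The matrix $(W_{s,c(t)}A_{b,c(t)}/m_s)_{s,t\in U'}$ is a scaled submatrix of $W$ with unit diagonal. Lemma 9 gives an index $c=c(t)$ and a set $U''$ of at least $|U|/(4k^2)$ indices $s$ with $m_s<kW_{sc}A_{bc}$. For $s\in U''\setminus\{c\}$ and every $t\in U$, inequality (5) now yields

$$
W_{st}\,\bar A_{sc}\,\frac{\bar A_{bt}}{A_{bc}}\le\frac{m_s\bar A_{sc}}{A_{bc}}\le kW_{sc}\bar A_{sc}\le k\gamma.
$$

*Updating the floor.* We have shown that $(\mathbf 1,\mathbf 1)$ and $(\bar A_{\cdot c},\bar A_{b\cdot}/A_{bc})$ are floors of level $k\gamma$ on $U''\setminus\{c\}$. This set has at least $|U|/(8k^2)\ge12k$ elements. Lemma 10 gives $v>0$ and a set $V$ of the required size such that

$$
W_{st}\,\max(1,\bar A_{sc}/v)\,\max(1,v\bar A_{bt}/A_{bc})\le k^2\gamma\qquad(s,t\in V).
$$

Because $\bar A\ge1$, the left side is nonincreasing in $v$ on $(0,1]$ and nondecreasing on $[A_{bc},\infty)$. We may therefore take $v\in[1,A_{bc}]$. Setting $u=A_{bc}/v\ge1$ and using $A\le\bar A$ completes the proof. ∎

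### B.3 Main Compression Theorems

*Proof of Proposition 6.* Suppose that $S\ge(3k)^{10h}$. Let $N=(192k^3)^h$ and $\gamma_l=k^{4(l-h)}$. Since $192^2<3^{10}$, we have $N^2/S\le\gamma_0$. Replace $W$ and $A$ by the matrices of Lemma 8, which are still $k$-free and $h$-free, respectively.

Sufficiently small constant vectors form a floor of level $\gamma_0$ on $U_0=[N]$. For $l=1,\dots,h$, apply Lemma 11 on $U_{l-1}$ at level $\gamma_{l-1}$, obtaining $b_l,c_l,u_l,v_l$ and a set $U_l$. Take $(k\alpha^+,k\beta^+)$ as the next floor, whose level is $k^4\gamma_{l-1}=\gamma_l$. Every application is valid, since $\gamma_0\le\gamma_{l-1}\le1/k$ and $|U_{l-1}|\ge(192k^3)^{h-l+1}$.

The sets are nested and the floors only increase. For $l<m$, we thus have $b_m,c_m\in U_l$ and

$$
u_m\ge kA_{b_mc_l}/v_l,\qquad v_m\ge kA_{b_lc_m}/u_l.
$$

So the $h\times h$ matrix $A_{b_lc_m}/(u_lv_m)$ has unit diagonal, and its other entries are at most $1/k\le1/h$. This contradicts the $h$-freeness of $A$. ∎

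*Proof of Theorems 1 and 2.* Combine Lemma 7 with Proposition 6. For Theorem 1, take $k=\lceil2r\rceil\le3r$ and $h=\lceil2d\rceil\le3d$. For Theorem 2, take $k=7r$ and $h=7d$, and apply (1). ∎

## C Lower Bound

A *triangular submatrix* of order $k$ in a binary matrix $M$ consists of rows $i_1,\dots,i_k$ and columns $j_1,\dots,j_k$ with $M_{i_lj_l}=1$ and $M_{i_lj_m}=0$ for $m>l$.

**Lemma 12.** *For binary $M$, $T(M)$ is the largest order of a triangular submatrix.*

*Proof.* Given a triangular submatrix of order $k$, put weight $K^l$ on column $j_l$ and zero elsewhere. Letting $K\to\infty$ gives $T(M)\ge k$.

Conversely, fix $\mu$, discard the columns of zero weight, and view the rows as sets. Repeatedly choose a row of smallest positive remaining weight and delete its remaining columns. Any row containing one of these columns has total weight at least that minimum. The sensitivities of the columns deleted in one step therefore sum to at most one. Columns that are never deleted are zero. The chosen rows, together with one deleted column from each step, form a triangular submatrix. ∎

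*Proof of Theorem 3.* Let $q=1+r/d$ and $p=q^{-1/2}$, so that $n^2\le q^{d/16}/4$. Let $B$ be an $n\times n$ matrix with zero diagonal and independent Bernoulli$(p)$ entries elsewhere. Set $W=B+I$. Use $2n$ inputs $x_s^e$, for $s\in[n]$ and $e\in\{0,1\}$, with

$$
a_s(x_s^e)=e,\qquad a_j(x_s^e)=1-B_{sj}\quad(j\ne s).
$$

A ReLU layer on one-hot inputs realizes these activations.

A triangular submatrix of $W$ of order $r+1$ prescribes $r(r+1)/2$ zeros. Since $pr=d(\sqrt q-1/\sqrt q)\ge d\ln q$, one exists with probability at most

$$
\big(n^2(1-p)^{r/2}\big)^{r+1}\le\big(n^2q^{-d/2}\big)^{r+1}<1/2.
$$

A triangular submatrix of $A$ of order $d+1$ prescribes $d(d+1)/2$ zeros. At most $d+1$ of them are at positions $(x_s^e,s)$, and each entry of $B$ determines at most two of the others. So at least $(d+1)(d-2)/4\ge(d+1)d/8$ distinct entries of $B$ must equal one. Such a submatrix exists with probability at most

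$$
\big(2n^2p^{d/8}\big)^{d+1}\le2^{-(d+1)}<1/2.
$$

By Lemma 12, some choice of $B$ gives both $T(W)\le r$ and $T(A)\le d$.

Finally, $z_s(x_s^e)=e$, and only filter $s$ contributes to it. Hence $S=n$. If $s\notin J$, the retained activations agree on $x_s^0$ and $x_s^1$, so every readout fails on at least one of them. It follows that $(n-|J|)/(2n)\le\delta$. ∎

## D Proofs of the Product Bounds

*Proof of Theorem 4.* We have $p_j>0$ whenever $g_{ij}(x)>0$. So $\hat z_i(x)/z_i(x)$ has mean one and variance at most $m^{-1}\sum_jg_{ij}(x)^2/p_j$. Moreover,

$$
\frac1\eta\sum_ig_{ij}(x)^2\le\bar\sigma_j\max_ig_{ij}(x).
$$

Dividing by $mp_j$ and summing over $j$ gives $\bar SS_x/m$. ∎

For Theorem 5 we need a notion of depth for columns. When $M_{ij}>0$, put

$$
R^M_{ij}=\sum_l\min(1,M_{il}/M_{ij})\in[1,n].
$$

Let $D^M_j$ be the minimum of $R^M_{ij}$ over these $i$, with $D^M_j=\infty$ for a zero column.

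**Lemma 13.** *The $q$-th smallest depth $D^M_j$ is at least $q/(8T(M))$.*

*Proof.* Let this depth be $y<\infty$, and keep each column independently with probability $1/(2y)$. Suppose $R^M_{ij}\le y$, and condition on keeping $j$. By Markov's inequality, with probability at least $1/2$ the terms $\min(1,M_{il}/M_{ij})$ of the other kept columns sum to less than one. In that event no term is truncated, and $j$ has sensitivity above $1/2$ among the kept columns. Taking expectations gives $T(M)\ge q/(8y)$. ∎

*Proof of Theorem 5.* Write $r=T(W)$ and $d=T(A)$. Match column $l$ of $A$ with column $\pi(l)$ of $W$, and condition on $\pi(j)=j'$. For a pair $(i,x)$ with $w_{ij'}a_j(x)>0$,

$$
\frac1{g_{ij}(x)}\ge Y:=\sum_l\min\Big(1,\frac{w_{i\pi(l)}}{w_{ij'}}\Big)\min\Big(1,\frac{a_l(x)}{a_j(x)}\Big).
$$

Put $R=R^W_{ij'}$ and $R'=R^A_{xj}$. Since $(n-R)(n-R')\ge0$,

$$
\mathbb EY=1+\frac{(R-1)(R'-1)}{n-1}\ge\frac{RR'}n\ge\Lambda_{jj'}:=\frac{D^W_{j'}D^A_j}{n}.
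$$

The coordinates of a uniformly permuted vector are negatively associated, and remain so after multiplication by nonnegative constants (Joag-Dev & Proschan, 1983). Sums of negatively associated variables in $[0,1]$ obey the Chernoff bound (Dubhashi & Ranjan, 1998). Thus $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$.

Let $L=8\ln(n\eta|X|)$. If $\Lambda_{jj'}\ge L$, a union bound over $(i,x)$ gives $\sigma_j\le2/\Lambda_{jj'}$ except with probability $1/n$. In all cases $\sigma_j\le1$. Hence

$$
\mathbb ES\le1+\frac1n\sum_{j,j'}\Big(\frac2{\Lambda_{jj'}}+\mathbf 1[\Lambda_{jj'}<L]\Big).
$$

Order both sets of columns by depth. Lemma 13 gives $\Lambda_{jj'}\ge jj'/(64rdn)$. With $H_n$ the harmonic number, we conclude that

$$
\mathbb ES\le1+128\,rd\,H_n^2+64\,rd\,LH_n.\qquad∎
$$

## E Extension to Signed Weights and CNNs

Liebenwein et al. (2020) treat positive and negative weights separately. This amounts to replacing each row of $W$ by its positive part and the absolute value of its negative part. Our upper bounds apply to the resulting matrix with $2\eta$ rows, and the approximation guarantees then concern the two parts.

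In a convolution with nonnegative weights, filter $j$ contributes $\sum_uw_{iju}a_{j,p+u}(x)$ to output channel $i$ at position $p$, where $u$ ranges over the kernel offsets. A ratio of sums is at most the largest ratio of corresponding terms, so

$$
\frac{\sum_uw_{iju}a_{j,p+u}(x)}{\sum_u\sum_lw_{ilu}a_{l,p+u}(x)}\le\max_u\frac{w_{iju}a_{j,p+u}(x)}{\sum_lw_{ilu}a_{l,p+u}(x)}.
$$

Index the rows of $W$ by pairs $(i,u)$, and the rows of $A$ by pairs of an input and a position. The convolutional sum of sensitivities is then at most $S$, so Theorem 1 bounds it as well.
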